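\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\tO}{\widetilde O}
\newcommand{\mmap}{{\tt mmap}}
\DeclareMathOperator{\Var}{Var}

\title{Universal error laws for committors and rates computed\\ from a single trajectory via Mahalanobis diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mahalanobis diffusion map, as used by Evans, Cameron, and Tiwary, turns one equilibrium trajectory in collective variables into a committor and a transition rate. We find the limiting law of its statistical error and prove matching lower bounds for all other methods. If the trajectory contains $N$ transitions, the error of the committor, averaged over the isocommittor surface $q=s$ with the reactive flux, is asymptotically normal with variance $2s^2(1-s)^2/(3N)$. This variance does not depend on the free energy, the diffusion matrix, the temperature, or the dimension. The law persists in the low-temperature limit, provided that $N$ exceeds a fixed power of the inverse temperature and no well lies behind a higher barrier than that of the transition under study. For the rate, the method attains the optimal asymptotic variance, and the relative variance of counting transitions is larger by exactly $1/(3N)$. Consequently, when transitions are brief compared with the waiting times, no analysis of an equilibrium trajectory improves on counting by more than a factor of three. With one or two collective variables the diffusion map is applied to the trajectory itself. With more, it is applied to a smoothed point cloud.
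\end{abstract}

\section{Introduction}
\subsection{Motivation}
Transition path theory \cite{EVE} describes the transitions of a molecular system from a reactant set $A$ to a product set $B$ through the committor $q$ and the transition rate $\nu$. In collective variables, the dynamics is commonly modeled by the reversible SDE
\begin{equation}\label{eq:sde}
dx_t=\left[-M(x_t)\nabla F(x_t)+\beta^{-1}\nabla\cdot M(x_t)\right]dt+\sqrt{2\beta^{-1}}M^{1/2}(x_t)\,dW_t,
\end{equation}
with free energy $F$, diffusion matrix $M$, and inverse temperature $\beta$.

Building on \cite{CL,SC}, Evans, Cameron, and Tiwary \cite{ECT} showed that the diffusion map with the Mahalanobis kernel, \mmap, approximates the generator of \eqref{eq:sde} pointwise in the limit of infinite data and vanishing bandwidth. The algorithm needs $M$ but not $F$. They ran it on the frames of a single trajectory and, for alanine dipeptide, obtained a rate close to the one found by counting transitions in ten long runs.

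Such a consistency theorem does not tell the user how long the trajectory must be. The frames are strongly correlated, and the fraction of them near the barrier is exponentially small in $\beta$. Three questions arise. How large is the error? Could another method extract more from the same trajectory? How much is gained over counting the transitions?

\subsection{An overview}
Sule, Evans, and Cameron \cite{SEC} obtained sharp consistency estimates for the target measure diffusion map and deduced error bounds for committors. Their samples are independent and their target density is known. Li, Garc\'ia Trillos, Li, and Suchan \cite{LGLS} proved central limit theorems for eigenvalues of graph Laplacians on independent samples and related the variance to a Cram\'er--Rao bound. Their limits are centered at the mean of the estimator, and centering at the true value is left open.

For one trajectory of a fixed reversible diffusion, Giordano and Ray \cite{GR} proved Bernstein--von Mises theorems for functionals of the potential. Dalalyan and Rei\ss\ \cite{DR} found that the invariant density can be estimated at a nearly parametric rate in dimension two. For finite Markov chains and independent trajectories, Cheikhi and Russo \cite{CR} compared temporal difference learning with direct Monte Carlo estimation, and Cheng and Weare \cite{CW} bounded its asymptotic variance for rare events. In all these limit theorems the system is fixed while the amount of data grows.

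It is known in chemical physics that the projection of the dynamics onto the committor preserves the rate \cite{BS,LVE}, and that the mean squared displacement of the committor matches the mean number of transitions \cite{BK,LWD}. Our argument rests on a pathwise form of these facts. We are not aware of earlier work identifying the fluctuation laws below.

\subsection{The goal and a brief summary of main results}
We answer the three questions for the model \eqref{eq:sde} with $M$ known and $F$ unknown. Let $T$ be the length of the trajectory, $N_{AB}$ the number of its transitions from $A$ to $B$, and $N=\nu T$.
\begin{itemize}
\item The flux-averaged error of the \mmap\ committor at the level $q=s$ is asymptotically normal with mean zero and variance
\[
\frac{2s^2(1-s)^2}{3N}.
\]
At the transition state the standard error is $1/\sqrt{24N}$. The theorem allows $\beta\to\infty$ with only polynomially many transitions (Theorem \ref{thm:main}).
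\item No estimator has a smaller local minimax error, even if it uses the entire continuous path. The lower bound is uniform over all systems (Theorem \ref{thm:lower}).
\item Labeling each frame by the set it visits next gives exactly three times this variance. For the rate, \mmap\ is asymptotically optimal, and the variance of $N_{AB}/T$ exceeds the optimum by exactly $\nu/(3T)$. For brief transitions the ratio of the two variances is asymptotically at most three, and three is attained (Theorem \ref{thm:count} and Section \ref{sec:well}).
\end{itemize}
Section \ref{sec:back} fixes notation, Section \ref{sec:res} states the theorems, and Section \ref{sec:ex} illustrates them. The proofs occupy the appendices.

\section{Background}\label{sec:back}
\subsection{Dynamics in collective variables}
We work on the flat torus $\T=\mathbb R^d/\mathbb Z^d$. The invariant density of \eqref{eq:sde} is $\rho=Z^{-1}e^{-\beta F}$. The generator, the carr\'e du champ, and the Dirichlet form are
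\[
\cL f=\beta^{-1}\rho^{-1}\nabla\cdot(\rho M\nabla f),\qquad
\Gamma(f,\phi)=\beta^{-1}\nabla f^\top M\nabla\phi,\qquad
\cE(f,\phi)=\int\Gamma(f,\phi)\rho .
\]
We write $\cE(f)=\cE(f,f)$ and omit $dx$ in integrals over $\T$. The trajectory $(x_t)_{t\in\mathbb R}$ is stationary and is observed on $[0,T]$. Frames are saved at lag $\Delta=T/n$, and their empirical measure is
\[
\mu_T=\frac1n\sum_{i=1}^n\delta_{x_{i\Delta}}.
\]

\subsection{Transition path theory}
Let $\Omega=\T\setminus(A\cup B)$. The committor solves $\cL q=0$ in $\Omega$ with $q=0$ on $A$ and $q=1$ on $B$. It minimizes $\cE$ under these constraints, and \cite{EVE}
\[
\nu=\cE(q)=\int g\rho,\qquad\text{where}\quad g:=\Gamma(q,q).
\]
The function $g$ is zero on $A\cup B$. By the coarea formula, the measure $g\rho\,dx$ is the reactive flux through $\{q=s\}$ integrated over $s$. Each of these surfaces carries total flux $\nu$, so
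\begin{equation}\label{eq:unif}
\int a(q)\,g\rho=\nu\int_0^1a(s)\,ds\qquad\text{for all }a\in C[0,1].
\end{equation}

Let $\ell_t$ be $0$ or $1$ according as the trajectory last visited $A$ or $B$. Define $\ell_t^+$ in the same way by the next visit. By reversibility, $\E[\ell_t\mid x_t]=\E[\ell^+_t\mid x_t]=q(x_t)$. We let $N_{AB}$ be the number of jumps of $\ell_t$ from $0$ to $1$ during $(0,T]$. It differs by at most one from the number of complete reactive pieces. The fraction of time spent on reactive pieces is
\[
\rho_R=\int q(1-q)\rho .
\]

\subsection{Mahalanobis diffusion maps}
The Mahalanobis kernel \cite{SC,ECT} is
\[
k_\epsilon(x,y)=\exp\Big(-\frac1{4\epsilon}(x-y)^\top\big(M^{-1}(x)+M^{-1}(y)\big)(x-y)\Big),
\]
where $x-y$ is a shortest representative, chosen so that $k_\epsilon$ is symmetric. We allow the points of the cloud to carry weights. For $\mu=\sum_im_i\delta_{y_i}$ with $m_i>0$, put
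\begin{equation}\label{eq:graph}
p_i=\sum_jk_\epsilon(y_i,y_j)m_j,\qquad
c_{ij}=\frac{m_im_jk_\epsilon(y_i,y_j)}{\sqrt{p_ip_j}},\qquad
\cE_\mu(f,\phi)=\frac1{\beta\epsilon}\sum_{i,j}c_{ij}(f_i-f_j)(\phi_i-\phi_j).
\end{equation}
The \emph{\mmap\ committor} $\hat q$ is a minimizer of $\cE_\mu$ with values in $[0,1]$, subject to $\hat q=0$ on $A$ and $\hat q=1$ on $B$. It is unique once the cloud meets $A\cup B$. The \emph{\mmap\ rate} is $\hat\nu=\cE_\mu(\hat q)$.

For equal weights, $c_{ij}/\sum_lc_{il}$ is the Markov matrix $P_{\epsilon,1/2}$ of \cite{ECT}, so $\hat q$ is exactly the committor computed there. The number $\hat\nu$ is a symmetrically normalized version of their rate estimate.

\section{Theoretical results}\label{sec:res}
\subsection{Assumptions}
\begin{assumption}\label{a1}
The matrix function $M$ is smooth and symmetric positive definite, and $F$ is smooth. The sets $A$ and $B$ are disjoint, and each is the closure of a nonempty open set with smooth boundary.
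\end{assumption}

A trajectory with many transitions between $A$ and $B$ may still miss a deep well behind a higher barrier. To measure this, fix a maximum point $x_*$ of $\rho$. Let $\kappa\ge1$ be a number such that every $x\in\T$ is joined to $x_*$ by a path on which
\begin{equation}\label{eq:kappa}
\rho\ge\kappa^{-1}\min\{\rho(x),\nu\}.
\end{equation}
Such a number always exists.

Limits are taken along a sequence of problems in which $d,M,A,B$ are fixed and $F,\beta,T,\Delta,\epsilon$ may all vary. A single parameter $\Lambda$, which also varies, bounds their complexity.

\begin{assumption}\label{a2}
We have $N=\nu T\to\infty$ and
\[
\beta+\beta^{-1}+\|\beta\nabla F\|_{C^{3d}}+\kappa\le\Lambda,\qquad
\epsilon\le N^{-2},\qquad e^{-\Lambda}\le\Delta\le\epsilon^d,\qquad N\ge\Lambda^K,
\]
where $K$ is a sufficiently large constant depending only on $d,M,A,B$.
\end{assumption}

For any fixed system this holds as $T\to\infty$ with $\epsilon=T^{-3}$, $\Delta\asymp\epsilon^d$, and $\Lambda\asymp\log T$. It also covers the low-temperature limit.

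\begin{remark}\label{rem:low}
Fix $F$ and let $F^\ddagger$ be the minimum, over paths from $A$ to $B$, of the maximum of $F$ on the path. Suppose that $F<F^\ddagger$ on $B$ and that $\{F<c\}$ is connected for every $c>F^\ddagger$. Intermediate wells, several channels, and degenerate saddles are allowed. Then one can take $\kappa=O(\beta)$ as $\beta\to\infty$. Hence one can take $\Lambda\asymp\beta+\log N$, and $N\ge\beta^{K+1}$ transitions suffice.

To see this, let $f=\min\{1,\beta(F^\ddagger-F)\}$ on the components of $\{F<F^\ddagger\}$ that meet $B$, and $f=0$ elsewhere. For large $\beta$, $f$ is $0$ on $A$ and $1$ on $B$, so $\nu\le\cE(f)\le C\beta Z^{-1}e^{-\beta F^\ddagger}$. Now join $x$ to $x_*$ inside $\{F<\max(F(x),F^\ddagger)+\beta^{-1}\}$.
\end{remark}

Next we specify the point cloud. Divide $\T$ into half-open cubes of side $r=1/\lceil1/\epsilon\rceil$, called \emph{cells}.
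\begin{itemize}
\item If $d\le2$, the cloud is the set of frames: $\mu=\mu_T$. We put $\theta=N^{-1}$.
\item If $d\ge3$, fix a smooth even function $H$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,3d-1$. Let $H_b=b^{-d}H(\cdot/b)$, where $\Lambda^{-1}\le bN^{1/(4d)}\le\Lambda$. The measure $\mu$ gives the center of each cell $Q$ the weight $\max\{0,\int_QH_b*\mu_T\}$. We put $\theta=N^{-3/4}$.
\end{itemize}
Both examples in \cite{ECT} have $d=2$.

A point cloud does not lie on a prescribed surface, so we average the error over a thin band around $\{q=s\}$.

\begin{assumption}\label{a3}
The number $s\in(0,1)$ is fixed. The function $w$ is a probability density on $[0,1]$ with $\|w\|_{C^1}\le\Lambda$, and $w$ converges weakly to $\delta_s$ along the sequence.
\end{assumption}

The \emph{flux-averaged error} of the committor is
\begin{equation}\label{eq:err}
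\mathrm{err}=\frac{\int(\hat q-q)\,w(q)\,g\,d\mu}{\int w(q)\,g\,d\mu}.
\end{equation}

\subsection{The error laws for \mmap}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3},
\begin{equation}\label{eq:laws}
\sqrt N\,\mathrm{err}\ \Longrightarrow\ \cN\Big(0,\tfrac23s^2(1-s)^2\Big),\qquad
\frac{N_{AB}-T\hat\nu}{\sqrt N}\ \Longrightarrow\ \cN\Big(0,\tfrac13\Big),
\end{equation}
and $N_{AB}/N\to1$ in probability. Moreover, with probability tending to one,
\begin{equation}\label{eq:bounds}
\Big|\frac{\hat\nu}\nu-1\Big|\le\frac{\Lambda^C}{\sqrt N},\qquad
\frac1\nu\int(\hat q-q)^2g\,d\mu\le\Lambda^C\theta,
\end{equation}
where $C$ depends only on $d,M,A,B$ and not on $K$.
\end{theorem}

One may replace $N$ by the observed count in \eqref{eq:laws}. The first limit then gives an error bar that requires no further simulation. The second gives a check of the model with no unknown parameters: if \eqref{eq:sde} holds with the given $M$, then $(N_{AB}-T\hat\nu)/\sqrt{N_{AB}/3}$ is asymptotically standard normal.

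The proof, in Appendices \ref{app:not}--\ref{app:clt}, has two parts. The longer part shows that, up to $o_P(N^{-1/2})$,
\begin{equation}\label{eq:lin}
\frac{\hat\nu}{\nu}=\frac1N\int_0^Tg(x_t)\,dt,\qquad
\frac1\nu\int(\hat q-q)w(q)g\,d\mu=-\frac1N\int_0^TU'(q(x_t))\,g(x_t)\,dt,
\end{equation}
where
\begin{equation}\label{eq:U}
-U''=w,\qquad U(0)=U(1)=0.
\end{equation}
The difficulty is that $\nu$ may be exponentially small and large parts of the torus may contain no data. The shorter part explains the universality. The right-hand sides of \eqref{eq:lin} involve only the process $q(x_t)$ and the clock $2\int g\,dt$. In this clock $q(x_t)$ is a reflected Brownian motion on $[0,1]$, whatever the system. We use this through a single It\^o identity, Lemma \ref{lem:ito}.

\subsection{No estimator of the committor does better}
For a smooth function $\phi$, let $F_\lambda=F-\lambda\beta^{-1}\phi$. Denote the corresponding committor, rate, and stationary expectation by $q^\lambda$, $\nu_\lambda$, and $\E_\lambda$. An \emph{estimator} is any measurable function of $(x_t)_{0\le t\le T}$. It may depend on everything except $\lambda$.

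\begin{theorem}\label{thm:lower}
For all $s,\gamma\in(0,1)$ there are a number $N_0$ and a smooth function $\psi$ on $[0,1]$, constant near both endpoints, with the following property. Take any system satisfying Assumption \ref{a1}, in any dimension and at any temperature, and put $\phi=\psi(q)$. If $N=\nu T\ge N_0$, then for every point $x$ with $q(x)=s$ and every estimator $\Theta$,
\[
\sup_{|\lambda|\le N^{-1/3}}\E_\lambda\big(\Theta-q^\lambda(x)\big)^2\ge(1-\gamma)\,\frac{2s^2(1-s)^2}{3N}.
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. It shows that all the $F_\lambda$ have the same isocommittor surfaces and the same normalized flux on them. The bound therefore applies equally to the flux average of the committor, for which Theorem \ref{thm:main} gives the same constant.

\subsection{The gain over counting}
A direct way to estimate the committor is to label each point of the trajectory by the set it visits next; see, e.g., \cite{CP}. The counterpart of \eqref{eq:err} for this estimate is
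\[
\mathrm{err}_{\rm dir}=\frac{\int_0^T(\ell_t^+-q(x_t))\,w(q(x_t))\,g(x_t)\,dt}{\int_0^Tw(q(x_t))\,g(x_t)\,dt}.
\]
The direct estimate of the rate is $N_{AB}/T$. Let $\phi_*$ solve $-\cL\phi_*=g-\nu$ on $\T$, and put
\begin{equation}\label{eq:sigma}
\sigma^2=2\cE(\phi_*)=2\sup_{\phi}\frac{\big(\int\phi\,(g-\nu)\rho\big)^2}{\cE(\phi)} .
\end{equation}
The supremum is over nonconstant $\phi\in H^1$ or, equivalently, over nonconstant smooth $\phi$.

\begin{theorem}\label{thm:count}
Let Assumptions \ref{a1}--\ref{a3} hold. In parts (b)--(d), let $F$ and $\beta$ be fixed.
\begin{itemize}
\item[(a)] $\sqrt N\,\mathrm{err}_{\rm dir}\Longrightarrow\cN\big(0,2s^2(1-s)^2\big)$.
\item[(b)] $\sqrt T(\hat\nu-\nu)\Longrightarrow\cN(0,\sigma^2)$ and $\sqrt T(N_{AB}/T-\nu)\Longrightarrow\cN(0,\sigma^2+\nu/3)$.
\item[(c)] For every $\gamma\in(0,1)$ there is a smooth $\phi$ such that all estimators $\Theta_T$ satisfy
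\[
\liminf_{T\to\infty}\ \sup_{|\lambda|\le T^{-1/3}}T\,\E_\lambda(\Theta_T-\nu_\lambda)^2\ge(1-\gamma)\sigma^2 .
\]
\item[(d)] $\sigma^2\ge\nu(1-6\rho_R)^2/6$. Hence, if $\rho_R\ne1/6$, the ratio of the variances in (b) satisfies
\[
1<\frac{\sigma^2+\nu/3}{\sigma^2}\le1+\frac2{(1-6\rho_R)^2}.
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) are proved in Appendix \ref{app:clt}, and parts (c) and (d) in Appendix \ref{app:low}. That the variances in (b) add is an instance of Hausman's principle \cite{Hau}: an efficient estimator is asymptotically uncorrelated with its difference from another estimator. The new point is that the added term is always $\nu/3$.

When transitions are brief compared with the waiting times, $\rho_R\to0$ and the upper bound in (d) tends to $3$. In this limit, counting on a trajectory three times as long is at least as accurate as any analysis of the original one.

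\section{Examples}\label{sec:ex}
\subsection{A double well in which the factor three is attained}\label{sec:well}
Let $d=1$, $M=1$, $F(x)=-\cos4\pi x$, $A=[-\frac18,\frac18]$, and $B=A+\frac12$. By symmetry it suffices to work on $[0,\frac12]$. Each of the two channels carries half of the flux, so $\beta^{-1}\rho q'=\nu/2$ on $(\frac18,\frac38)$. Put $P(x)=2\int_0^x\rho$. Integrating the equation for $\phi_*$ gives $\beta^{-1}\rho\phi_*'=-\frac\nu2(q-P)$. Therefore
\[
\frac{\sigma^2}\nu=\beta\nu\int_0^{1/2}\frac{(q-P)^2}{\rho}
=2\int_{1/8}^{3/8}(q-P)^2q'\,dx+O\Big(\frac{\beta\nu}{\min_{A\cup B}\rho}\Big).
\]
As $\beta\to\infty$, the last term is exponentially small and $P\to\frac12$ uniformly on $[\frac18,\frac38]$. Thus $\sigma^2/\nu\to2\int_0^1(s-\frac12)^2ds=\frac16$, and the ratio in Theorem \ref{thm:count}(d) tends to $3$.

\subsection{Alanine dipeptide}
The computation in \cite[Section 4.1]{ECT} uses a trajectory of 1 ns. Reading the counted rate reported there as $0.093$ per picosecond gives $N\approx93$. Our formula predicts a standard error of $(24N)^{-1/2}\approx0.021$ at the transition state. Its root mean square over $s\in(0,1)$ is $(45N)^{-1/2}\approx0.015$. The smallest root-mean-square error reported in \cite{ECT} over all bandwidths is $0.014$.

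This comparison is not a test of the theorem. Their data come from thermostatted Newtonian dynamics, and their error is weighted differently. It does suggest that the length of the trajectory already limits the accuracy of that computation.

\section{Conclusion}
For the dynamics \eqref{eq:sde}, the best attainable flux-averaged error of the committor is determined by the number of observed transitions alone, and \mmap\ attains it. The same algorithm is optimal for the rate, but for brief transitions its advantage over counting is a factor of at most three. Larger savings require other data, such as the enhanced sampling used in \cite{ECT2}, or prior knowledge of $F$.

Our results have three limitations. They treat \eqref{eq:sde} as exact, so they do not cover errors from the choice of collective variables or the estimation of $M$. The conditions on $\epsilon$, $\Delta$, and $K$ are chosen to make the discretization error negligible and are not optimized. Finally, for $d\ge3$ we prove attainment for the smoothed cloud only.

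\appendix
\section{Notation and a gradient bound}\label{app:not}
Assumptions \ref{a1}--\ref{a3} are in force in Appendices \ref{app:not}--\ref{app:clt}. They imply $\Lambda\ge2\log N\to\infty$. We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le\Lambda^CY$ far enough along the sequence, with $C$ depending only on $d,M,A,B$. Finitely many such exponents occur, and $K$ is chosen after all of them.

A quantity is \emph{negligible} if it is $O(e^{-c\Lambda^2})$. The numbers $\min\rho$, $\nu$, $\epsilon$, $\theta$, and $1/n$ are all at least $e^{-C\Lambda}$; for $\nu$ we use $\nu\ge c\beta^{-1}\min\rho$. So a negligible quantity stays negligible when divided by fixed powers of them.

Let $\cB(x,t)$ denote a ball. Since $|\nabla\log\rho|\le C\Lambda$, the density $\rho$ changes by a bounded factor on balls of radius $O(1/\Lambda)$. In particular $\rho\lesssim1$. We put
\[
h=\Lambda\sqrt\epsilon,\qquad G=\Big(\frac{\nu}{\nu+\rho}\Big)^{1/2},\qquad \delta=\Big(\theta\,\frac{\nu+\rho}{\rho}\Big)^{1/2}.
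\]
The length $h$ is the effective range of the kernel. The function $G$ will bound the derivatives of $q$, and $\delta$ will bound the local relative error of the data. Let $S_t$ be the $t$-neighborhood of $\partial\Omega$, and $S=S_{4h}$. Then
\begin{equation}\label{eq:G}
h\lesssim\theta\le\delta^2,\qquad G\le1,\qquad G^2\rho\le\nu,\qquad G^2\delta^2\rho=\theta\nu,\qquad \int_SG^2\rho\lesssim\theta\nu .
\end{equation}
Finally, $u=U(q)$ with $U$ from \eqref{eq:U}. This function vanishes on $A\cup B$ and satisfies $-\cL u=w(q)g$ in $\Omega$.

\begin{lemma}\label{lem:grad}
For $f\in\{q,\,u,\,q(1-q)\}$ we have $|\nabla f|+|\nabla\nabla f|\lesssim G$ off $\partial\Omega$. If $D=a(q)g$ with $\|a\|_{C^1}\lesssim1$, then $|D|+|\nabla D|\lesssim G^2$ off $\partial\Omega$.
\end{lemma}
\begin{proof}
By the chain rule it suffices to treat $q$. Let $x\in\Omega$ and dilate by $\Lambda$. The equation $\cL q=0$ becomes uniformly elliptic, with uniformly $C^1$ coefficients and a uniformly smooth boundary. If $\cB(x,1/\Lambda)\subset\Omega$, let $\cB$ be this ball and $c$ the mean of $q$ on it. Otherwise let $\cB=\cB(x,4/\Lambda)$ and let $c\in\{0,1\}$ be the nearby boundary value. In the second case $q=c$ on a fixed fraction of $\cB$.

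The interior or boundary local maximum and Schauder estimates \cite[Chapters 6, 8, 9]{GT} give
\[
|\nabla q(x)|+|\nabla\nabla q(x)|\lesssim\|q-c\|_{L^2(\cB)}.
\]
The right side is at most $1$. By Poincar\'e's inequality it is also $\lesssim\|\nabla q\|_{L^2(\cB)}\lesssim(\nu/\rho(x))^{1/2}$.
\end{proof}

In particular $g\lesssim1$ and $\nu\lesssim1$.

\section{The occupation measure of the trajectory}\label{app:occ}
Put $R(x)=1/\rho(x)+1/\nu$. For $f\in H^1$, let $f_*$ be the Lebesgue mean of $f$ on $\cB(x_*,1/\Lambda)$.

\begin{lemma}\label{lem:chain}
For all $x\in\T$ and $f\in H^1$,
\[
\|f-f_*\|^2_{H^1(\cB(x,1/\Lambda))}\lesssim R(x)\,\cE(f),\qquad \int(f-f_*)^2\rho\lesssim\cE(f)/\nu .
\]
\end{lemma}
\begin{proof}
Cover $\T$ by $O(\Lambda^d)$ balls of radius $1/(4\Lambda)$. Among those that meet the path in \eqref{eq:kappa}, choose a chain of distinct balls from $x$ to $x_*$ in which consecutive balls intersect. Enlarge the radii to $1/\Lambda$, and add the balls of this radius centered at $x$ and $x_*$. Consecutive balls now overlap in a fixed fraction of their volume. On each of them $1/\rho\lesssim R(x)$, so the integral of $|\nabla f|^2$ over it is $\lesssim R(x)\cE(f)$. By Poincar\'e's inequality, consecutive means of $f$ differ by $\tO(\sqrt{R(x)\cE(f)})$. Summing along the chain proves the first bound.

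For the second, multiply the first by $\rho(x)$, use $\rho R\lesssim1/\nu$, and sum over the cover.
\end{proof}

\begin{lemma}\label{lem:var}
Let $D$ be bounded, and let $\|D\|_p$ denote its norm in $L^p(\rho)$. Then
\[
\Var\Big(\frac1T\int_0^TD(x_t)dt\Big)\lesssim\frac1T\Big(\|D\|_2^2+\frac{\|D\|_1^2}\nu\Big),\qquad
\E\Big(\int D\,d\mu_T-\frac1T\int_0^TD(x_t)dt\Big)^2\le\frac{2\|D\|_2^2}n .
\]
\end{lemma}
\begin{proof}
By the spectral theorem, the variance is at most $2/T$ times the supremum of $(\int D(f-\bar f)\rho)^2$ over $\cE(f)\le1$, where $\bar f=\int f\rho$. Partition $\T$ into $O(\Lambda^d)$ pieces, the $k$th contained in a ball of radius $1/\Lambda$ on which $f$ has mean $f_k$. On that piece write
\[
f-\bar f=(f-f_k)+(f_k-f_*)+(f_*-\bar f).
\]
By Poincar\'e's inequality the first terms contribute $\tO(\|D\|_2)$. By Lemma \ref{lem:chain} the others contribute
\[
\tO\Big(\int|D|(\rho^{-1/2}+\nu^{-1/2})\rho\Big)=\tO\big(\|D\|_2+\nu^{-1/2}\|D\|_1\big).
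\]

The second bound is of the type proved in \cite{AC}. Let $I_i=[(i-1)\Delta,i\Delta]$ and $X_i=\int_{I_i}(D(x_{i\Delta})-D(x_t))dt$. We have $\E D(x_t)D(x_{t'})=\int e^{-a|t-t'|}\varsigma(da)$ for a positive measure $\varsigma$ on $[0,\infty)$ of mass $\|D\|_2^2$. Hence $\E X_i^2\le2\Delta^2\|D\|_2^2$. For $i<j$,
\[
\E X_iX_j=\int\Big[\int_{I_i}(e^{ai\Delta}-e^{at})dt\Big]\Big[\int_{I_j}(e^{-aj\Delta}-e^{-at})dt\Big]\varsigma(da)\le0 .
\]
Sum over $i,j$ and divide by $T^2$.
\end{proof}

The next lemma uses the Feynman--Kac method for reversible processes \cite{Lez,Wu}.

\begin{lemma}\label{lem:conc}
Let $\zeta$ be a bounded probability density on $\T$. Suppose that $\Delta\sup(\zeta/\rho)\le\Sigma$ and
\[
\big(\|f\|_{L^2(\zeta)}-\|f\|_{L^2(\rho)}\big)^2\le\Sigma\,\cE(f)\qquad\text{for all }f\in H^1.
\]
Then $X=\int(\zeta/\rho)\,d\mu_T-1$ satisfies $\mathbb P(|X|>z)\le2e^{-Tz^2/(20\Sigma)}$ for $0<z\le1$.
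\end{lemma}
\begin{proof}
Let $|t|\le1/(4\Sigma)$ and $V=t\Delta(\zeta/\rho-1)$. Then $|V|\le1$, so $e^V\le1+V+V^2$. Also $V^2\le t^2\Delta\Sigma(\zeta/\rho+1)$. With $\mathcal T=e^{\Delta\cL/2}$ acting on $L^2(\rho)$,
\[
\E e^{tTX}=\langle1,(\mathcal Te^V\mathcal T)^n1\rangle\le\|\mathcal Te^V\mathcal T\|^n .
\]
Take $\|f_0\|_2=1$, and put $f=\mathcal Tf_0$ and $a=\sqrt{\Sigma\cE(f)}$. The inequality $(1+y)e^{-y}\le1$ gives $\|f\|_2^2\le1-\Delta\cE(f)$. The hypothesis gives $|\int f^2(\zeta-\rho)|\le2a+a^2$ and $\int f^2(\zeta+\rho)\le3+2a^2$. Hence
\[
\int e^Vf^2\rho\le1+\Delta\Big[-\frac{a^2}\Sigma+|t|(2a+a^2)+t^2\Sigma(3+2a^2)\Big]
\le1+\Delta\Big[-\frac{a^2}{2\Sigma}+2|t|a+3t^2\Sigma\Big].
\]
The last expression is at most $1+5\Delta t^2\Sigma$. Thus $\E e^{tTX}\le e^{5Tt^2\Sigma}$. Apply Markov's inequality with $t=\pm z/(10\Sigma)$.
\end{proof}

\begin{lemma}\label{lem:good}
There is a constant $C_1$ such that, with $\rho_0=\Lambda^{C_1}\theta\nu$, the following hold with probability tending to one.
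\begin{itemize}
\item[(i)] For every cell $Q$ meeting $\{\rho\ge\rho_0\}$, the number $\eta_Q=\mu(Q)/\int_Q\rho-1$ satisfies $|\eta_Q|\le\frac12$, and $|\eta_Q|\lesssim\delta$ on $Q$.
\item[(ii)] $\mu_T\{\rho\le6\rho_0\}\lesssim\theta\nu$ and $\mu\{\rho\le5\rho_0\}\lesssim\theta\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $x$ be the center of $Q$ and let $\zeta$ be a probability density supported in $\cB=\cB(x,1/\Lambda)$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\big|\|f\|_{L^2(\zeta)}-\|f\|_{L^2(\rho)}\big|\le\|f-f_*\|_{L^2(\zeta)}+\|f-f_*\|_{L^2(\rho)}.
\end{equation}

If $d\le2$, take $\zeta=\rho1_Q/\int_Q\rho$, so that $X=\eta_Q$ in Lemma \ref{lem:conc}. We have $\sup\zeta\le2r^{-d}\le Ce^\Lambda$. In these dimensions the norm of the embedding $H^1\subset L^p$ on the unit ball is $O(p)$. H\"older's inequality therefore gives
\[
\|f-f_*\|_{L^2(\zeta)}^2\le(\sup\zeta)^{1/\Lambda}\|f-f_*\|^2_{L^{2\Lambda}(\cB)}\lesssim\|f-f_*\|^2_{H^1(\cB)}.
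\]
Also $\Delta\sup(\zeta/\rho)\lesssim1/\rho(x)$, since $\Delta\le\epsilon^d$. By \eqref{eq:tri} and Lemma \ref{lem:chain}, Lemma \ref{lem:conc} applies with $\Sigma\lesssim R(x)$.

If $d\ge3$, then $\int_QH_b*\mu_T=\int J\,d\mu_T$ with $J=H_b*1_Q$. Taylor's formula and $|\nabla^{3d}\rho|\lesssim\rho$ give
\begin{equation}\label{eq:bias}
H_b*\rho=\rho\,(1+\tO(b^{3d}))=\rho\,(1+\tO(\theta)).
\end{equation}
So $\int J\rho=(1+\tO(\theta))\int_Q\rho$. Write $J=J_1-J_0$ with $J_0=2\|H\|_\infty r^db^{-d}1_{\cB(x,2b)}$. Both $J_k$ are nonnegative, $\int J_k\rho$ is comparable to $\int_Q\rho$, and $\zeta=J_k\rho/\int J_k\rho$ is at most $Cb^{-d}$. By \eqref{eq:tri} and Lemma \ref{lem:chain}, Lemma \ref{lem:conc} applies to both densities with $\Sigma\lesssim b^{-d}R(x)$.

In either case $\Sigma/T\lesssim\delta(x)^2$. Take $z=\Lambda\sqrt{20\Sigma/T}\lesssim\delta(x)$. On the cells under consideration $\delta^2\le\theta+2\Lambda^{-C_1}$, so $z\to0$ if $C_1$ is large. Each of the at most $e^{C\Lambda}$ estimates fails with probability at most $2e^{-\Lambda^2}$. A union bound proves (i).

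(ii) The expectation of $\mu_T\{\rho\le6\rho_0\}$ is at most $6\rho_0$. So this mass is at most $\Lambda\rho_0$ with probability at least $1-6/\Lambda$. For $d\ge3$ we also use $\mu\{\rho\le5\rho_0\}\le\|H\|_{L^1}\,\mu_T\{\rho\le6\rho_0\}$.
\end{proof}

The cells in (i) are called \emph{good}.

\begin{lemma}\label{lem:stat}
If $D=a(q)g$ with $\|a\|_{C^1}\lesssim1$, then
\[
\int D\,d\mu=\frac1T\int_0^TD(x_t)\,dt+o_P(\nu N^{-1/2}).
\]
\end{lemma}
\begin{proof}
We have $\|D\|_2^2\lesssim\nu$. By Lemma \ref{lem:var}, the claim with $\mu_T$ in place of $\mu$ holds with mean square error $\tO(\Delta\nu^2/N)$. This settles $d\le2$.

For $d\ge3$, let $D^\circ$ equal on each cell the value of $D$ at its center. On the event of Lemma \ref{lem:good}, taking positive parts in the definition of $\mu$ affects only cells that are not good. Their total absolute weight is $\tO(\theta\nu)$ by (ii). Hence
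\[
\int D\,d\mu-\int D\,d\mu_T=\int D_1\,d\mu_T+\tO(\theta\nu),\qquad D_1=H_b*D^\circ-D .
\]
Lemma \ref{lem:grad} gives $\|D^\circ-D\|_1\lesssim\epsilon\nu$. With \eqref{eq:bias}, this gives $\int D_1\rho=\tO(\theta\nu)$. The same lemma gives $|D_1|\lesssim G^2(b+1_{S_{2b}})$, so $\|D_1\|_1+\|D_1\|_2^2\lesssim b\nu$. By Lemma \ref{lem:var}, $\int D_1\,d\mu_T$ has variance $\tO(b\nu^2/N)$. For large $K$ all these errors are $o_P(\nu N^{-1/2})$.
\end{proof}

\section{Linearization of \mmap}\label{app:lin}
This appendix is deterministic: we work on the event of Lemma \ref{lem:good}. Comparing a graph energy with a continuum energy by a transport map and a mollifier is a method from \cite{BIK,GGHS}. Here every error must be measured relative to $\nu$, and the poorly sampled region must be removed.

\subsection{Long edges and the poorly sampled region}
Since $p_i\ge m_i$, we have $c_{ij}\le\sqrt{m_im_j}\,k_\epsilon(y_i,y_j)$. The cloud has at most $e^{C\Lambda}$ points and bounded mass. So the sum of $c_{ij}$ over edges longer than $h/2$ is negligible. An edge of length at most $h$ is called \emph{short}.

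Let $\cH=\{\rho\le5\rho_0\}$. The inequality $2/\sqrt{p_ip_j}\le1/p_i+1/p_j$ gives $\sum_{y_i,y_j\in\cH}c_{ij}\le\mu(\cH)$, however the points are arranged. Therefore every $f$ with Lipschitz constant $\lesssim1$ satisfies
\begin{equation}\label{eq:low}
\frac1{\beta\epsilon}\sum_{\text{short edges in }\cH}c_{ij}(f_i-f_j)^2\lesssim\theta\nu .
\end{equation}

\subsection{The well-sampled region}
Set $\eta=\eta_Q$ on each good cell $Q$ and $\eta=0$ elsewhere. Split each good cell into pieces, one for each point $y_i$ in it, of mass $m_i$ with respect to $(1+\eta)\rho\,dx$. Let $\tau$ map each piece to its point. Then $|\tau x-x|\le\sqrt d\,\epsilon$.

Let $\gamma_x$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\epsilon M(x)$, and put $\bar\eta(x)=\int\gamma_x(z)\eta(x+z)\,dz$. Then $|\bar\eta|\le\frac12$ and $|\bar\eta|\lesssim\delta$.

Let $\mathcal W$ be the union of the cells meeting $\{\rho\ge2\rho_0\}$. Its $4h$-neighborhood is covered by good cells. Take $x$ within distance $h$ of $\mathcal W$, and $y=x+z$ with $|z|\le h$. The exponent of $k_\epsilon(\tau x,\tau y)$ differs from $-z^\top M^{-1}(x)z/(2\epsilon)$ by $O(h+h^3/\epsilon)=\tO(h)$. Also $\rho(y)=\rho(x)(1+\tO(h))$. Consequently
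\begin{align*}
k_\epsilon(\tau x,\tau y)&=(2\pi\epsilon)^{d/2}\sqrt{\det M(x)}\;\gamma_x(z)\,(1+\tO(h)),\\
p_i&=(2\pi\epsilon)^{d/2}\sqrt{\det M(x)}\;\rho(x)(1+\bar\eta(x))\,(1+\tO(h))\qquad\text{if }y_i=\tau x .
\end{align*}
Insert these into \eqref{eq:graph}. For every function $\Xi=\tO(1)$ on pairs of points we obtain, up to a negligible error,
\begin{equation}\label{eq:pull}
\sum_{y_i\in\mathcal W}\sum_jc_{ij}\Xi(y_i,y_j)=\int_{\mathcal W}\int_{|z|\le h}\Xi(\tau x,\tau y)\,(1+\xi)\,\gamma_x(z)\rho(x)\,dz\,dx,
\end{equation}
where
\[
1+\xi=\frac{(1+\eta(x))(1+\eta(y))}{\sqrt{(1+\bar\eta(x))(1+\bar\eta(y))}}\,(1+\tO(h)).
\]
Thus $1+\xi$ lies between two positive constants, $|\xi|\lesssim\delta(x)$, and
\begin{equation}\label{eq:xi}
\xi=\eta(x)+\eta(y)-\tfrac12\bar\eta(x)-\tfrac12\bar\eta(y)+\tO(\delta(x)^2).
\end{equation}
For $f$ and $D$ as in Lemma \ref{lem:grad}, we use Taylor's formula off $S$, and the bounds on $\nabla f$ and $D$ in $S$. This gives
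\begin{equation}\label{eq:taylor}
f(\tau y)-f(\tau x)=\nabla f(x)\cdot z+\tO\big(\sqrt\epsilon\,G\,(h+1_S)\big),\qquad
D(\tau x)=D(x)+\tO\big(G^2(h+1_S)\big),
\end{equation}
with the error terms evaluated at $x$.

\subsection{Two consistency estimates}
\begin{lemma}\label{lem:res}
Let $(f,\omega)$ be $(q,0)$ or $(u,w(q)g)$. Let $\phi$ be a function on the cloud with $|\phi|\le1$ that vanishes on $A\cup B$. Put $\cD=(\cE_\mu(\phi)+\theta\nu)^{1/2}$. Then
\[
\Big|\cE_\mu(f,\phi)-\int\omega\phi\,d\mu\Big|\lesssim\sqrt{\theta\nu}\;\cD,\qquad \int g\phi^2d\mu\lesssim\cD^2 .
\]
\end{lemma}
\begin{proof}
Negligible errors are smaller than $\theta\nu$, and we omit them.

\textbf{Step 1: cutoff.} Let $\chi=\min\{1,(\rho/\rho_0-3)_+\}$. Its Lipschitz constant is $\lesssim1$. A short edge along which $\chi$ or $(1-\chi)\phi$ varies has both ends in $\cH$. By \eqref{eq:low}, $\cE_\mu(\chi)\lesssim\theta\nu$. Hence $\chi\phi$ and $(1-\chi)\phi$ both have energy $\lesssim\cD^2$. The Cauchy--Schwarz inequality and \eqref{eq:low} give $|\cE_\mu(f,(1-\chi)\phi)|\lesssim\sqrt{\theta\nu}\,\cD$. The set $\cH$ contributes $\tO(\theta\nu)$ to the two integrals against $\mu$. So we may replace $\phi$ by $\chi\phi$ and assume that $\phi=0$ where $\rho\le3\rho_0$.

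\textbf{Step 2: mollification.} Let $\Phi=\phi\circ\tau$ on good cells and $\Phi=0$ elsewhere. Define
\[
\Psi(x)=\int\gamma_x(z)\Phi(x+z)\,dz,\qquad
e(x)^2=\frac1\epsilon\int\gamma_x(z)\big(\Phi(x+z)-\Phi(x)\big)^2dz .
\]
The function $e$ is negligible off $\mathcal W$. By \eqref{eq:pull}, $\int e^2\rho\lesssim\cD^2$. So by \eqref{eq:G},
\begin{equation}\label{eq:master}
\int G\,(\delta+1_S)\,e\,\rho\lesssim\sqrt{\theta\nu}\;\cD .
\end{equation}
For $z=y-x$, the gradient in $x$ of $\gamma_x(y-x)$ equals $\gamma_x(z)[(\epsilon M(x))^{-1}z+O(1+|z|^2/\epsilon)]$. Its integral over $y$ is zero. Therefore
\begin{equation}\label{eq:gradpsi}
M\nabla\Psi=\frac1\epsilon\int\gamma_x(z)\,z\,\big(\Phi(x+z)-\Phi(x)\big)dz+O(\sqrt\epsilon\,e),\qquad
|\nabla\Psi|\le Ce,\qquad|\Psi-\Phi|\le\sqrt\epsilon\,e .
\end{equation}
The function $\phi$ vanishes at both ends of any short edge with an end outside $\mathcal W$. We may thus compute $\cE_\mu(f,\phi)$ from \eqref{eq:pull}. Using $|\xi|\lesssim\delta$, \eqref{eq:taylor}, and \eqref{eq:gradpsi}, and bounding the errors by \eqref{eq:master}, we find
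\begin{equation}\label{eq:step2}
\cE_\mu(f,\phi)=\cE(f,\Psi)+\tO(\sqrt{\theta\nu}\,\cD).
\end{equation}

\textbf{Step 3: the boundary.} Let $y\in\partial\Omega$, and let $\mathbf n$ be the unit normal at $y$ pointing into $A\cup B$. The function $\Phi$ vanishes on $\cB(y+2h\mathbf n,h)$, so $\Psi(y+2h\mathbf n)$ is negligible. Integrating $\nabla\Psi$ along the normals gives
\begin{equation}\label{eq:trace}
\int_{\partial\Omega}G|\Psi|\rho\lesssim\int_SG\,e\,\rho\lesssim\sqrt{\theta\nu}\;\cD .
\end{equation}
Since $-\cL f=\omega$ in $\Omega$, Green's formula yields
\begin{equation}\label{eq:step3}
\cE(f,\Psi)=\int\omega\Psi\rho+\tO(\sqrt{\theta\nu}\,\cD).
\end{equation}

\textbf{Step 4: a Hardy inequality.} We have $-\cL[q(1-q)]=2g$ in $\Omega$. Test this equation with $\Psi^2$. Using $|\Psi|\le1$ and \eqref{eq:trace} for the boundary term,
\[
2\int g\Psi^2\rho=2\int(1-2q)\Psi\,\Gamma(q,\Psi)\rho+\tO(\cD^2)
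\le2\Big(\int g\Psi^2\rho\Big)^{1/2}\cE(\Psi)^{1/2}+\tO(\cD^2).
\]
As $\cE(\Psi)\lesssim\cD^2$, we get $\int g\Psi^2\rho\lesssim\cD^2$. By \eqref{eq:gradpsi}, also $\int g\Phi^2\rho\lesssim\cD^2$. Now $\int g\phi^2d\mu=\int(g\circ\tau)\Phi^2(1+\eta)\rho$, so \eqref{eq:taylor} proves the second assertion.

\textbf{Step 5: return to the cloud.} By \eqref{eq:taylor},
\[
\int\omega\phi\,d\mu-\int\omega\Psi\rho=\int\omega(\Phi-\Psi)\rho+\int\omega\Phi\eta\rho+\tO(\theta\nu).
\]
The first integral on the right is $\tO(\sqrt{\theta\nu}\,\cD)$ by \eqref{eq:master} and \eqref{eq:gradpsi}. Since $|\omega|\lesssim g\lesssim G^2$, the second is
\[
\lesssim\Big(\int G^2\delta^2\rho\Big)^{1/2}\Big(\int g\Phi^2\rho\Big)^{1/2}\lesssim\sqrt{\theta\nu}\;\cD .
\]
Together with \eqref{eq:step2} and \eqref{eq:step3}, this proves the first assertion.
\end{proof}

The graph energy contains two factors of $\mu$. The next lemma shows that, to first order, the normalization $\alpha=\frac12$ cancels the sampling error of exactly one of them.

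\begin{lemma}\label{lem:energy}
For $f\in\{q,u\}$ we have $\cE_\mu(f,q)=\int\Gamma(f,q)\,d\mu+\tO(\theta\nu)$.
\end{lemma}
\begin{proof}
Let $D=\Gamma(f,q)$, which is $g$ or $U'(q)g$. Consider the kernels
\[
J_1(x,z)=\frac{\rho(x)}{\beta\epsilon}\gamma_x(z)\,(\nabla f(x)\cdot z)(\nabla q(x)\cdot z),\qquad J_2(x,z)=\rho(x)\gamma_x(z)D(x).
\]
Each has integral $D(x)\rho(x)$ in $z$. For $|z|\le h$, Lemma \ref{lem:grad} and \eqref{eq:G} give
\[
|J_k(y-z,z)-J_k(y,z)|\lesssim\nu\,\gamma_y(z)\,(h+1_S(y)).
\]
The substitution $y=x+z$ therefore shows that, for every measurable $a$ with $|a|\le1$,
\begin{equation}\label{eq:shift}
\iint J_k(x,z)\,a(x+z)\,dz\,dx=\int Da\rho+\tO(\theta\nu).
\end{equation}
For $k=2$ and $a=\eta$, this says that $\int D\bar\eta\rho=\int D\eta\rho+\tO(\theta\nu)$.

By \eqref{eq:low}, the terms of $\cE_\mu(f,q)$ with $y_i\notin\mathcal W$ contribute $\tO(\theta\nu)$. To the other terms we apply \eqref{eq:pull}--\eqref{eq:taylor}. The errors are bounded by $\tO(\int G^2(\delta^2+1_S)\rho)=\tO(\theta\nu)$. Since $\rho<2\rho_0$ off $\mathcal W$, extending the integration to all $x$ and $z$ costs the same amount. Thus
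\[
\cE_\mu(f,q)=\iint J_1(x,z)\Big[1+\eta(x)+\eta(x+z)-\tfrac12\bar\eta(x)-\tfrac12\bar\eta(x+z)\Big]dz\,dx+\tO(\theta\nu).
\]
By \eqref{eq:shift}, this equals
\[
\int D(1+2\eta-\bar\eta)\rho+\tO(\theta\nu)=\int D(1+\eta)\rho+\tO(\theta\nu).
\]
By \eqref{eq:taylor} and Lemma \ref{lem:good}(ii), the last integral is $\int D\,d\mu+\tO(\theta\nu)$.
\end{proof}

\subsection{The expansion}
\begin{lemma}\label{lem:exp}
The error $v=\hat q-q$ satisfies
\[
\int gv^2d\mu\lesssim\theta\nu,\qquad
\hat\nu=\int g\,d\mu+\tO(\theta\nu),\qquad
\int v\,w(q)g\,d\mu=-\int U'(q)g\,d\mu+\tO(\theta\nu).
\]
\end{lemma}
\begin{proof}
We have $\cE_\mu(\hat q,\phi)=0$ for every $\phi$ vanishing on $A\cup B$. The function $v$ vanishes there, and $|v|\le1$. By Lemma \ref{lem:res},
\[
\cE_\mu(v)=-\cE_\mu(q,v)\lesssim\sqrt{\theta\nu}\,\big(\cE_\mu(v)+\theta\nu\big)^{1/2}.
\]
Hence $\cE_\mu(v)\lesssim\theta\nu$, and the first claim follows from the same lemma. The second follows from $\hat\nu=\cE_\mu(q)-\cE_\mu(v)$ and Lemma \ref{lem:energy}. Finally, $u$ vanishes on $A\cup B$, so $\cE_\mu(u,v)=-\cE_\mu(u,q)$. Apply Lemma \ref{lem:res} to the left side and Lemma \ref{lem:energy} to the right side.
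\end{proof}

For large $K$ we have $\tO(\theta)=o(N^{-1/2})$. So Lemmas \ref{lem:exp} and \ref{lem:stat} prove \eqref{eq:lin}.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:count}(a),(b)}\label{app:clt}
Write $q_t=q(x_t)$ and $g_t=g(x_t)$. Let
\[
Y_t=\sqrt{2\beta^{-1}}\int_0^t(\nabla q^\top M^{1/2})(x_{t'})\,dW_{t'},\qquad\text{so that}\quad d\langle Y\rangle_t=2g_t\,dt.
\]

\begin{lemma}\label{lem:ito}
For $a_0,a_1\in C[0,1]$ put
\[
V_j(y)=\int_j^ya_j\quad(j=0,1),\qquad c(a_0,a_1)=\int_0^1\big[(1-y)a_0(y)+ya_1(y)\big]dy .
\]
Then, with an absolute constant in the last term,
\[
\int_0^Ta_{\ell_t}(q_t)g_t\,dt=c(a_0,a_1)N_{AB}-\int_0^TV_{\ell_t}(q_t)\,dY_t+O\big(\|a_0\|_{L^1}+\|a_1\|_{L^1}\big).
\]
\end{lemma}
\begin{proof}
Let $\psi_j(y)=\int_j^yV_j$. Since $\psi_0'(0)=0$, the function $\psi_0(q)$ is $C^{1,1}$ off $B$, and $\cL\psi_0(q)=a_0(q)g$ almost everywhere there. The same holds for $\psi_1(q)$ off $A$. It\^o's formula for functions with bounded generalized second derivatives \cite[Section 2.10]{Kry} shows that, between jumps of $\ell_t$,
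\[
d\psi_{\ell_t}(q_t)=a_{\ell_t}(q_t)g_t\,dt+V_{\ell_t}(q_t)\,dY_t .
\]
When $\ell_t$ jumps to $1$, the process $\psi_{\ell_t}(q_t)$ jumps from $\psi_0(1)=\int_0^1(1-y)a_0$ to $0$. When $\ell_t$ jumps to $0$, it jumps from $\psi_1(0)=\int_0^1ya_1$ to $0$. The two kinds of jumps alternate. Adding up all the increments proves the lemma.
\end{proof}

Taking $a_0=a_1=1$ gives
\begin{equation}\label{eq:count}
N_{AB}=\int_0^Tg_t\,dt+\int_0^T(q_t-\ell_t)\,dY_t+O(1).
\end{equation}
The first integral has mean $N$, and variance $\tO(N)$ by Lemma \ref{lem:var}. The second has mean zero and variance at most $2N$. Hence $N_{AB}/N\to1$ in probability. The same variance bound, \eqref{eq:lin}, and Chebyshev's inequality give the first part of \eqref{eq:bounds}. The second part is contained in Lemma \ref{lem:exp}.

If $a_0,a_1$ stay bounded in $L^1$, the martingale in Lemma \ref{lem:ito} is $O_P(\sqrt N)$. Therefore
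\begin{equation}\label{eq:lln}
\frac1N\int_0^Ta_{\ell_t}(q_t)g_t\,dt=c(a_0,a_1)+o_P(1).
\end{equation}
We use the following form of the martingale central limit theorem. If continuous martingales start at zero and their terminal covariation matrices converge in probability to a constant matrix, then their terminal values are asymptotically centered normal with that covariance. Apply \eqref{eq:lln} to the quadratic variation. For uniformly bounded continuous $V_0,V_1$ this gives
\begin{equation}\label{eq:clt}
\frac1{\sqrt N}\int_0^TV_{\ell_t}(q_t)\,dY_t\ \Longrightarrow\ \cN\big(0,\ \lim2c(V_0^2,V_1^2)\big),
\end{equation}
provided that the limit exists.

\textbf{The \mmap\ committor.} By Lemma \ref{lem:stat} and \eqref{eq:lln}, the denominator in \eqref{eq:err} is $\nu(1+o_P(1))$. For the numerator, use \eqref{eq:lin} and Lemma \ref{lem:ito} with $a_0=a_1=U'$. Here $|U'|\le1$, $c=0$, and $V_0=V_1=U$. Thus
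\[
\sqrt N\,\mathrm{err}=\frac1{\sqrt N}\int_0^TU(q_t)\,dY_t+o_P(1).
\]
As $w\to\delta_s$, the function $U$ converges uniformly to $U_s(y)=\min(y,s)-ys$. By \eqref{eq:clt}, the limiting variance is
\begin{equation}\label{eq:Us}
2\int_0^1U_s^2=2\Big[\frac{(1-s)^2s^3}3+\frac{s^2(1-s)^3}3\Big]=\frac23s^2(1-s)^2 .
\end{equation}

\textbf{The \mmap\ rate and the count.} By \eqref{eq:lin} and \eqref{eq:count},
\[
N_{AB}-T\hat\nu=\int_0^T(q_t-\ell_t)\,dY_t+o_P(\sqrt N).
\]
For $V_j(y)=y-j$, the variance in \eqref{eq:clt} is $2\int_0^1[(1-y)y^2+y(1-y)^2]dy=\frac13$. This completes the proof of Theorem \ref{thm:main}.

\textbf{The direct committor.} By time reversal, the law of $\mathrm{err}_{\rm dir}$ does not change if $\ell_t^+$ is replaced by $\ell_t$. Its denominator is $N(1+o_P(1))$. For the numerator take $a_j(y)=(j-y)w(y)$, for which $c=0$. We have $V_0\to-s1_{y>s}$ and $V_1\to-(1-s)1_{y<s}$, boundedly and almost everywhere. The limiting variance is
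\[
2\Big[s^2\int_s^1(1-y)\,dy+(1-s)^2\int_0^sy\,dy\Big]=2s^2(1-s)^2 .
\]
This proves Theorem \ref{thm:count}(a).

\textbf{A fixed system.} The function $\phi_*$ belongs to $W^{2,p}$ for all $p<\infty$. It\^o's formula \cite[Section 2.10]{Kry} gives $\int_0^T(g_t-\nu)dt=Y^*_T+O(1)$, where $Y^*$ is the martingale part of $\phi_*(x_t)$. The pair $(x_t,\ell_t)$ is stationary and ergodic, because $\ell_t$ is a function of the past of the trajectory. Hence $\langle Y^*\rangle_T/T\to2\cE(\phi_*)=\sigma^2$. The covariation of $Y^*$ with the martingale in \eqref{eq:count}, divided by $T$, tends to
\[
2\,\E\big[(q(x_0)-\ell_0)\,\Gamma(q,\phi_*)(x_0)\big]=0,
\]
because $\E[\ell_0\mid x_0]=q(x_0)$. So $\sqrt T(\hat\nu-\nu)$ and $\sqrt T(N_{AB}/T-\hat\nu)$ converge jointly to independent normal variables with variances $\sigma^2$ and $\nu/3$. This proves Theorem \ref{thm:count}(b). \qed

\section{Proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:count}(c),(d)}\label{app:low}
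The invariant density for $F_\lambda$ is $\rho_\lambda=e^{\lambda\phi}\rho/Z_\lambda$, where $Z_\lambda=\int e^{\lambda\phi}\rho$. By Girsanov's theorem, the log-likelihood of the trajectory relative to $\lambda=0$ is
\[
\lambda\phi(x_0)-\log Z_\lambda+\frac\lambda{\sqrt{2\beta}}\int_0^T(\nabla\phi^\top M^{1/2})(x_t)\,dW_t-\frac{\lambda^2}4\int_0^T\Gamma(\phi,\phi)(x_t)\,dt .
\]
This is a smooth family with Fisher information
\[
I(\lambda)=\Var_{\rho_\lambda}(\phi)+\frac T2\int\Gamma(\phi,\phi)\rho_\lambda .
\]
We apply the van Trees inequality \cite{GL} with the prior density $a^{-1}\cos^2(\pi\lambda/(2a))$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. For a $C^1$ target $\vartheta(\lambda)$ with $\vartheta'>0$ on $[-a,a]$, and for every estimator $\Theta$, it gives
\begin{equation}\label{eq:vt}
\sup_{|\lambda|\le a}\E_\lambda\big(\Theta-\vartheta(\lambda)\big)^2\ge\frac{\min_{|\lambda|\le a}\vartheta'(\lambda)^2}{\max_{|\lambda|\le a}I(\lambda)+\pi^2/a^2}.
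\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\psi$ with $\psi'\in C_c^\infty(0,1)$ so close to $U_s$ in $L^2$ that
\[
\int_0^1U_s\psi'>0\qquad\text{and}\qquad\frac{(\int_0^1U_s\psi')^2}{\int_0^1\psi'^2}\ge\Big(1-\frac\gamma2\Big)\int_0^1U_s^2 .
\]
The function $\phi=\psi(q)$ is smooth on $\T$, since it is constant near $A$ and near $B$. The perturbed committor is explicit:
\[
q^\lambda=\Pi_\lambda(q),\qquad \Pi_\lambda(y)=\frac{\int_0^ye^{-\lambda\psi}}{\int_0^1e^{-\lambda\psi}} .
\]
Indeed, $\Pi_\lambda(q)$ has the right boundary values, and $\rho_\lambda M\nabla\Pi_\lambda(q)$ is a constant multiple of the field $\rho M\nabla q$, which is divergence free in $\Omega$. So the target is $\vartheta(\lambda)=\Pi_\lambda(s)$. It depends only on $\psi$ and $s$, and
\[
\vartheta'(0)=s\int_0^1\psi-\int_0^s\psi=-\int_0^1U_s'\psi=\int_0^1U_s\psi' .
\]
By \eqref{eq:unif},
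\[
I(\lambda)\le\|\psi\|_\infty^2+\frac N2\,e^{2|\lambda|\|\psi\|_\infty}\int_0^1\psi'^2 .
\]
With $a=N^{-1/3}$, the right side of \eqref{eq:vt} is therefore at least
\[
(1-o(1))\Big(1-\frac\gamma2\Big)\frac2N\int_0^1U_s^2,
\]
where the $o(1)$ depends only on $N$, $s$, and $\psi$. Formula \eqref{eq:Us} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(c),(d)]
We have $\nu_\lambda=Z_\lambda^{-1}\min_f\int\Gamma(f,f)e^{\lambda\phi}\rho$, where $f=0$ on $A$ and $f=1$ on $B$. The quadratic form is coercive and depends smoothly on $\lambda$, so its minimizer depends smoothly on $\lambda$ in $H^1$. By minimality, the variation of the minimizer does not contribute to the first derivative. Hence
\[
\frac{d\nu_\lambda}{d\lambda}\Big|_{\lambda=0}=\int\phi\,(g-\nu)\rho .
\]
Since $g=0$ on $A$, we have $\sigma^2>0$. Choose a smooth $\phi$ for which this derivative is positive and the quotient in \eqref{eq:sigma} is within a factor $1-\gamma$ of its supremum. For $|\lambda|\le T^{-1/3}$ we have $I(\lambda)=\frac T2\cE(\phi)(1+o(1))$. Now \eqref{eq:vt} with $a=T^{-1/3}$ proves (c).

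For (d), take $\phi=q(1-q)$ in \eqref{eq:sigma}. By \eqref{eq:unif},
\[
\int\phi\,(g-\nu)\rho=\nu\Big(\frac16-\rho_R\Big),\qquad \cE(\phi)=\nu\int_0^1(1-2y)^2dy=\frac\nu3 .
\]
Thus $\sigma^2\ge6\nu(\frac16-\rho_R)^2=\nu(1-6\rho_R)^2/6$.
\end{proof}

\end{document}
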